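# Do Larger RKHS Norms Make Two Distributions Easier to Tell Apart? The Sharp Norm-Adaptive MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

How distinguishable must two distributions be, given their *maximum mean discrepancy* (MMD) and the sum of the squared norms of their mean embeddings? The *norm-adaptive MMD* (NAMMD) of Zhou et al. (2026) combines these two numbers into a score that increases with the norms. We determine the exact infimum of the Le Cam divergence given the same two numbers. It is the same for every nonnegative continuous shift-invariant kernel vanishing at infinity, in every dimension. It has three phases and is not monotone: the hardest pairs have intermediate norms. The proof shows that every pair with small or moderate norms can be randomized into a pair made of two atoms and a diffuse part, without changing either number. We then show that the resulting normalization governs testing. Its reciprocal is the worst-case sample complexity of two-sample testing up to constants, and it gives the exact leading constant in the minimax sample complexity of *distribution closeness testing* (DCT) at each norm.

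## 1 Introduction

DCT asks whether the discrepancy between two distributions exceeds a tolerance. With MMD as the discrepancy, a tolerance is hard to interpret, because pairs with equal MMD can be very unequally distinguishable. Zhou et al. (2026) observed, on a family of Gaussian mixtures, that permutation $p$-values fall as the embedding norms grow at fixed MMD. For kernels with $0\le\kappa\le K$, they proposed
$$
\mathrm{NAMMD}(P,Q)=\frac{\|\mu_P-\mu_Q\|^2}{4K-\|\mu_P\|^2-\|\mu_Q\|^2}.
$$
They present this trend as empirical. We ask what the two ingredients of NAMMD *guarantee* about distinguishability, and which denominator expresses that guarantee exactly.

**Limitations of the Variance Argument.** Large norms mean small variance in the reproducing kernel Hilbert space (RKHS), and small variance makes a mean difference easier to detect. This argument motivates NAMMD, and the same variance drives the bounds of Wolfer and Alquier (2022). However, it does not use the assumption $\kappa\ge0$. For a nonnegative kernel, a small norm forces most pairs of feature vectors to be nearly orthogonal. The total variance may then be large, but no single direction carries much of it.

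**A Sharp Normalization.** We find the exact balance between these effects (Theorem 2). The guaranteed distinguishability increases with the norms when the pooled squared norm exceeds $K/2$, and decreases below that value. At $(3/2-\sqrt2)K$ there is a second transition, where the extremal configuration jumps from two atoms to one.

Below $K/2$, we also reduce the worst case of every continuous divergence obeying data processing to a two-parameter problem (Theorem 3). We then obtain a sharp bound on the kernel covariance operator (Corollary 4) and minimax sample complexities at each norm (Theorems 5 and 6). Appendix A discusses related work.

## 2 Preliminaries

**Kernels.** We rescale so that $K=1$. The inequalities need only assumption (A), and the sharpness statements use (B).

- **(A)** $\kappa$ is a measurable positive-definite kernel with separable RKHS $\mathcal H$, and $0\le\kappa\le1$.
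- **(B)** In addition, $\kappa(x,x')=\Psi(x-x')$ on $\mathbb R^k$, where $\Psi$ is continuous, $\Psi(0)=1$, and $\Psi$ vanishes at infinity.

Gaussian, Laplace, Matérn and inverse multiquadric kernels satisfy (B). We write $\varphi(x)=\kappa(\cdot,x)$ and $\mu_P=E_P\varphi$. The covariance operator of $\varphi$ under $P$ is $\Sigma_P$.

**The Profile of a Pair.** Let $M=(P+Q)/2$. The *profile* of $(P,Q)$ is $(r,d)$, where
$$
d=\tfrac14\mathrm{MMD}^2(P,Q)=\|\mu_P-\mu_M\|^2,\qquad
r=\|\mu_M\|^2=\frac{\|\mu_P\|^2+\|\mu_Q\|^2}{2}-d .
$$
It carries exactly the two numbers that NAMMD uses, and $\mathrm{NAMMD}=2d/(2-r-d)$. Since $r-d=\langle\mu_P,\mu_Q\rangle\ge0$ and $r+d\le1$, every profile lies in the closure of
$$
\mathcal T=\{(r,d):0<d<\min(r,1-r)\}.
$$

**Le Cam Divergence.** Write $dP=(1+f)\,dM$ and $dQ=(1-f)\,dM$. The Le Cam divergence is
$$
\mathrm{LC}(P,Q)=E_Mf^2=\frac12\int\frac{(dP-dQ)^2}{dP+dQ}\in[0,1].
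$$
It is within a factor of two of the squared Hellinger distance $E_M[1-\sqrt{1-f^2}]$. Hence $1/\mathrm{LC}$ is, up to constants, the sample size needed to distinguish $P$ from $Q$ when both are known.

**Garbling.** A *garbling* of $(P,Q)$ is the result of applying one Markov kernel to both distributions. It replaces $f$ by a conditional expectation, so it cannot increase $\mathrm{LC}$.

## 3 The Sharp Norm-Adaptive MMD

**The Measure and Its Optimality.**

**Definition 1.** Let $r_*=(1-1/\sqrt2)^2=3/2-\sqrt2\approx0.0858$, and set
$$
\Lambda(r)=\begin{cases}\sqrt r-r,&0\le r\le r_*,\\ \sqrt{r/2},&r_*\le r\le1/2,\\ 1-r,&1/2\le r\le1.\end{cases}
$$
The *sharp norm-adaptive MMD* is, with the convention $0/0=0$,
$$
N^*(P,Q)=\frac{\mathrm{MMD}^2(P,Q)}{4\Lambda(\|\mu_M\|^2)}=\frac d{\Lambda(r)}.
$$

**Theorem 2.** *Under (A), every pair satisfies $N^*(P,Q)\le\mathrm{LC}(P,Q)$. Under (B), for every $(r,d)\in\mathcal T$,*
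$$
\inf\{\mathrm{LC}(P,Q):(P,Q)\text{ has profile }(r,d)\}=\frac d{\Lambda(r)}.
$$

Thus $N^*$ is the largest function on $\mathcal T$ that always lower-bounds the Le Cam divergence. Since $\Lambda\le1/2$, we have $\mathrm{NAMMD}\le2d\le N^*$. The ratio $N^*/\mathrm{NAMMD}=(2-r-d)/(2\Lambda(r))$ is unbounded at both ends of the range of $r$.

The three phases have different extremal pairs.

- For $r\le r_*$, the distributions trade mass between one atom and a diffuse cloud.
- For $r_*\le r\le1/2$, they trade mass between two distant atoms and share a diffuse cloud.
- For $r>1/2$, they are supported on two atoms with positive kernel similarity.

**Testing Procedures.** Take independent samples $x_1,\dots,x_m\sim P$ and $y_1,\dots,y_m\sim Q$, with $m\ge2$. Put
$$
W_i=\varphi(x_i)-\varphi(y_i),\qquad H_{ij}=\langle W_i,W_j\rangle,\qquad U=\frac1{m(m-1)}\sum_{i\ne j}H_{ij}.
$$
Here $U$ is the usual unbiased estimator of $\mathrm{MMD}^2$.

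For the null $P=Q$, we use the standard *swap test*. Let $U_\xi$ be $U$ with $H_{ij}$ replaced by $\xi_i\xi_jH_{ij}$, for independent uniform signs $\xi_i$. The test rejects if $\Pr_\xi(U_\xi\ge U)\le\alpha$.

For the null $\mathrm{MMD}^2\le\epsilon$, let $\hat r$ be the squared norm of the pooled empirical embedding. Let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$. Given a slack $\eta>0$, we reject if
$$
\sqrt m\,(U-\epsilon)>z_\alpha\sqrt{v(\hat r)}+\eta,\qquad\text{where } v(r)=2\epsilon\,(4\Lambda(r)-\epsilon)_+ . \tag{1}
$$
The only statistic in this threshold is the average entry of the pooled kernel matrix.

## 4 Theoretical Analysis

We begin with the structural result behind Theorem 2. Appendix B contains all proofs.

Equip $\{1,2,0\}$ with the kernel that equals one at $(1,1)$ and $(2,2)$, and zero elsewhere. Symbols $1$ and $2$ represent distant atoms, and $0$ represents diffuse mass. A *three-point pair* is
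$$
P^\circ=(w_1+h_1,\ w_2-h_2,\ w_0-h_1+h_2),\qquad
Q^\circ=(w_1-h_1,\ w_2+h_2,\ w_0+h_1-h_2),
$$
where $w$ is a probability vector, $0\le h_i\le w_i$, and $|h_1-h_2|\le w_0$. Its profile is $(w_1^2+w_2^2,\ h_1^2+h_2^2)$.

**Theorem 3.**

*(a) Under (A), every pair with $r\le1/2$ can be garbled into a three-point pair with the same profile.*

*(b) Assume (B), and let $(r,d)\in\mathcal T$ with $r\le1/2$. Let $\mathcal D$ be a real functional that does not increase under garbling and is continuous on three-point pairs. Its infimum over pairs on $\mathbb R^k$ with profile $(r,d)$ equals its minimum over three-point pairs with that profile.*

*(c) Assume (B), and let $(r,d)\in\mathcal T$ with $r>1/2$. For every convex nondecreasing $\psi:[0,1]\to\mathbb R$, the minimum of $E_M\psi(f^2)$ over pairs with that profile is $\psi(d/(1-r))$.*

Part (b) applies to $\mathcal D=\mathrm{TV}(P^m,Q^m)$, so it determines the worst-case error of the likelihood-ratio test at every sample size. Parts (b) and (c) together cover the Hellinger and Jensen–Shannon divergences on all of $\mathcal T$. None of these values depends on the kernel or the dimension.

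Next, we identify $\Lambda$ as the largest possible top eigenvalue in kernel PCA.

**Corollary 4.** *Under (A), every distribution $M$ with $\|\mu_M\|^2=r$ satisfies $\|\Sigma_M\|_{\rm op}\le\Lambda(r)$. Under (B), this is sharp for every $r\in(0,1)$. Moreover, under (A) and for $t>0$, the empirical embedding of $m$ independent observations satisfies, with probability at least $1-e^{-t}$,*
$$
\|\hat\mu_M-\mu_M\|\le2\sqrt{\frac{1-r}m}+\sqrt{\frac{2\Lambda(r)t}m}+\frac{2t}m .
$$

Under (B), the bound of Wolfer and Alquier (2022, Theorem 2.1) is $\sqrt{2(1-r)t/m}+4t/(3m)$. Corollary 4 improves its $m^{-1/2}$ term at high confidence for every $r<1/2$.

We now show that $1/N^*$ is the worst-case sample complexity when the distributions are unknown.

**Theorem 5.** *Under (A), the swap test has level $\alpha$. If $x=(m-1)N^*(P,Q)>0$, its type-II error is at most*
$$
\frac8x+\frac{32}{\alpha x^2}.
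$$
*Under (B), the worst-case power of any level-$\alpha$ two-sample test over pairs with profile $(r,d)\in\mathcal T$ is at most $\alpha+\sqrt{\alpha(e^{2mN^*}-1)}$, where $N^*=d/\Lambda(r)$.*

For DCT we obtain the exact constant. Fix $\epsilon$, $r$ and $\alpha,\beta\in(0,1/2)$. Let $m^*(\delta)$ be the least $m$ for which some test has both

- type-I error at most $\alpha$ on all pairs with $\mathrm{MMD}^2\le\epsilon$, whatever their norms, and
- type-II error at most $\beta$ on all pairs with $\mathrm{MMD}^2\ge\epsilon+\delta$ and $\|\mu_M\|^2=r$.

**Theorem 6.** *Assume (B) and $(r,\epsilon/4)\in\mathcal T$, and put $N^*=\epsilon/(4\Lambda(r))$. Then*
$$
\lim_{\delta\downarrow0}\delta^2m^*(\delta)=2\epsilon^2\Big(\frac1{N^*}-1\Big)(z_\alpha+z_\beta)^2 .
$$
*The test (1), which does not know $r$, approaches this constant as $\eta\downarrow0$.*

To leading order, the cost of detecting a given relative excess $\delta/\epsilon$ therefore depends on the tolerance and the norms only through $N^*$.

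## 5 Numerical Illustration

We evaluate the formulas at $\mathrm{MMD}^2=0.005$, the value in Figure 1 of Zhou et al. (2026). Entries are multiplied by $10^3$.

| $(\lVert\mu_P\rVert^2+\lVert\mu_Q\rVert^2)/2$ | 0.01 | 0.05 | 0.2 | 0.4 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|---|
| NAMMD | 1.26 | 1.28 | 1.39 | 1.56 | 1.67 | 1.92 | 2.27 | 2.48 |
| Variance bound $d/(1-r)$ | 1.26 | 1.31 | 1.56 | 2.08 | 2.49 | 4.15 | 12.3 | 111 |
| $N^*$ | 14.7 | 7.27 | 3.97 | 2.80 | 2.50 | 4.15 | 12.3 | 111 |

NAMMD ranks pairs in the column $0.01$ as closer than pairs in the column $0.5$. Yet every pair in the former has Le Cam divergence at least $0.0147$, while some pairs in the latter have divergence about $0.0025$. By Theorem 6, DCT at this tolerance asymptotically needs about six times as many samples in the latter case. This does not contradict their figure, which follows one family of pairs.

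## 6 Conclusion

The two ingredients of NAMMD admit one optimal conversion into guaranteed Le Cam divergence. It has a closed form, uses the same kernel averages as MMD, and determines the worst-case cost of two-sample and closeness testing. Both small and large norms help, and the hardest pairs have pooled squared norm $K/2$.

# Appendix

## A Relevant Works

**Divergence inequalities.** Agrawal and Horel (2021) characterize optimal bounds between $f$-divergences and integral probability metrics, without fixing embedding norms. Our branch $r\ge1/2$ is the classical Hammersley–Chapman–Robbins argument. Its two-point extremals parallel those of Nishiyama (2020) for given means and variances. For the identity kernel on a discrete set, $d/(1-r)$ is the index $F_{ST}$, whose range at given $r$ was studied by Edge and Rosenberg (2014). The new part of Theorems 2 and 3 is the regime $r<1/2$.

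**Spectral bounds.** The Hilbert–Schmidt norm gives the elementary bound $\|\Sigma_M\|_{\rm op}\le\sqrt r$, which has the right order for small $r$. Its graph analogue bounds the spectral radius by the number of edges, with a clique plus isolated vertices as the extremal case (Stanley, 1987). Splitting a function by sign, as in Appendix B.1, is also a familiar device in spectral graph theory. Here we turn it into a garbling and obtain the exact bound after centering.

**Kernel testing.** The role of the top covariance eigenvalue is known. It appears in the approximate Bahadur slope of Garreau et al. (2017). It also appears in the closeness tests of Blanchard and Fermanian (2021), whose bounds hold up to constants and whose lower bounds concern Gaussian data. Tolstikhin et al. (2016) and Cribeiro-Ramallo et al. (2026) establish the minimax rate $m^{-1/2}$ for MMD estimation without norm constraints. Once Theorem 2 is available, our testing proofs use standard tools: the two-moment method (Kim et al., 2022) and Le Cam's two-point argument.

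## B Detailed Proofs of Theoretical Results

We repeatedly use one garbling, which we call *dilution*. It keeps the observation with probability $\theta$ and otherwise replaces it by an independent draw from $M$. This preserves $M$ and changes the profile from $(r,d)$ to $(r,\theta^2d)$.

### B.1 Detailed Proof of Theorem 3(a)

*Step 1: decrease $r$ and increase $d$.* Let $A_1=\{f>0\}$ and $A_2=\{f\le0\}$. Define
$$
g_i=\int_{A_i}|f|\,\varphi\,dM,\qquad u_i=\int_{A_i}\varphi\,dM,\qquad e_i=g_i/\|g_i\|,
$$
with $e_i=0$ if $g_i=0$. Since $\kappa\ge0$, the functions $e_i$ are nonnegative, and so are $\langle g_1,g_2\rangle$ and $\langle u_1,u_2\rangle$. Also $e_i(x)\le\|\varphi(x)\|\le1$.

We may therefore send $x\in A_i$ to symbol $i$ with probability $e_i(x)$, and to symbol $0$ otherwise. By the reproducing property, the result is a three-point pair with
$$
w_i=\int_{A_i}e_i\,dM=\langle e_i,u_i\rangle\le\|u_i\|,\qquad
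h_i=\int_{A_i}|f|\,e_i\,dM=\|g_i\|.
$$
Consequently,
$$
w_1^2+w_2^2\le\|u_1+u_2\|^2=r,\qquad h_1^2+h_2^2\ge\|g_1-g_2\|^2=d.
$$

*Step 2: restore $r$.* Suppose $h_1\ge h_2$, the other case being symmetric. Change symbol $0$ to symbol $2$ with probability $\theta$. This fixes $w_1$ and $h_1$, and maps
$$
w_2\mapsto w_2+\theta w_0,\qquad h_2\mapsto h_2+\theta(h_1-h_2).
$$
Thus $h_1^2+h_2^2$ remains at least $d$. At $\theta=1$ we have $w_1+w_2=1$, so $w_1^2+w_2^2\ge1/2\ge r$. By continuity, some $\theta$ gives $w_1^2+w_2^2=r$.

*Step 3: restore $d$.* Dilute until $h_1^2+h_2^2=d$. ∎

### B.2 Realizing Three-Point Pairs

The following lemma provides a garbling in the opposite direction.

**Lemma 7.** *Assume (B). If a three-point pair has profile $(r,d')$ and $0<d<d'$, then it can be garbled into a pair on $\mathbb R^k$ with profile exactly $(r,d)$.*

*Proof.* Note that $r\ge d'>0$. Fix a unit vector $u\in\mathbb R^k$. Let $\nu_1=\delta_{-nu}$ and $\nu_2=\delta_0$, and let $\nu_0$ be uniform on $\{nu,2nu,\dots,n^2u\}$. The Gram matrix of the embeddings of $\nu_1,\nu_2,\nu_0$ is entrywise at least $\mathrm{diag}(1,1,0)$, and converges to it as $n\to\infty$.

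Send symbol $i$ to a draw from $(1-\theta)\nu_i+\theta\nu_0$. The resulting profile $(r_n(\theta),d_n(\theta))$ is continuous in $\theta$ and converges to $(1-\theta)^2(r,d')$ uniformly on $[0,1]$.

We have $r_n(0)\ge r$, and $r_n(1)<r$ for large $n$. Choose $\theta_n$ with $r_n(\theta_n)=r$. Uniform convergence forces $\theta_n\to0$, so $d_n(\theta_n)\to d'>d$. Fix a large $n$ and dilute. ∎

### B.3 Detailed Proof of Theorem 2

*The inequality.* We may assume $d>0$. Since $E_Mf=0$, Cauchy–Schwarz gives
$$
d=\|E_M[f(\varphi-\mu_M)]\|^2\le\mathrm{LC}\cdot E_M\|\varphi-\mu_M\|^2\le\mathrm{LC}\cdot(1-r).
$$
This settles $r\ge1/2$.

For $r\le1/2$, Theorem 3(a) shows that it suffices to treat three-point pairs. Let $g$ take the values $h_1,-h_2,0$ at the symbols $1,2,0$. Then $E_M[fg]=d$, so with $h=(h_1,h_2)^\top$,
$$
d^2\le\mathrm{LC}\cdot\mathrm{Var}_M(g)=\mathrm{LC}\cdot h^\top Bh,\qquad
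B=\begin{pmatrix}w_1-w_1^2&w_1w_2\\ w_1w_2&w_2-w_2^2\end{pmatrix}.
$$
As $|h|^2=d$, it remains to show that $\lambda_{\max}(B)\le\Lambda(r)$.

Put $s=w_1+w_2\in[\sqrt r,\sqrt{2r}]$. The characteristic polynomial of $B$ is
$$
\chi(\lambda)=\lambda^2-(s-r)\lambda+\tfrac12(s^2-r)(1-s).
$$
On $[0,1/2]$ we have $\Lambda(r)=\max\{\sqrt r-r,\sqrt{r/2}\}$, so $\Lambda(r)\ge s/2\ge\frac12\mathrm{tr}B$. It is therefore enough to prove $\chi(\Lambda(r))\ge0$. Expanding both sides verifies the identities
$$
2\chi(\sqrt r-r)=(s-\sqrt r)^2\,(1-2\sqrt r-s), \tag{2}
$$
$$
2\chi(\sqrt{r/2})=(\sqrt{2r}-s)\Big[(s-\sqrt r)^2+\big((2+\sqrt2)\sqrt r-1\big)s\Big]. \tag{3}
$$
Now $(2+\sqrt2)\sqrt{r_*}=1$. If $r\le r_*$, then $1-2\sqrt r-s\ge1-(2+\sqrt2)\sqrt r\ge0$, so (2) is nonnegative. If $r\ge r_*$, then (3) is nonnegative.

*Sharpness for $r\le1/2$.* Let $(r,d)\in\mathcal T$. If $r\le r_*$, take $(w_1,w_2)=(\sqrt r,0)$ and $h=(\sqrt d,0)$. This is a three-point pair because $\sqrt d<\sqrt r<1-\sqrt r$, and
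$$
\mathrm{LC}=\frac d{\sqrt r}+\frac d{1-\sqrt r}=\frac d{\sqrt r-r}.
$$
If $r_*\le r\le1/2$, take $w_1=w_2=\sqrt{r/2}$ and $h_1=h_2=\sqrt{d/2}$. Then $\mathrm{LC}=d/\sqrt{r/2}$.

Carry out these constructions with $d'\in(d,r)$ in place of $d$. Lemma 7 gives a pair on $\mathbb R^k$ with profile $(r,d)$ and $\mathrm{LC}\le d'/\Lambda(r)$. Let $d'\downarrow d$.

*Sharpness for $r>1/2$.* By (B), there is $z\ne0$ with $\Psi(z)=2r-1$. With $t=\sqrt{d/(1-r)}<1$, set
$$
P=\tfrac{1+t}2\delta_0+\tfrac{1-t}2\delta_z,\qquad Q=\tfrac{1-t}2\delta_0+\tfrac{1+t}2\delta_z. \tag{4}
$$
The profile is $\big(\frac{1+\Psi(z)}2,\ t^2\,\frac{1-\Psi(z)}2\big)=(r,d)$, and $f^2=t^2=d/(1-r)$ on the support. ∎

### B.4 Detailed Proof of Theorem 3(b) and (c)

For (b), the three-point pairs with profile $(r,d)$ form a nonempty compact set, so the minimum exists. By (a), the infimum on $\mathbb R^k$ is at least this minimum.

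For the reverse inequality, we show that each such three-point pair has arbitrarily close neighbors with the same $r$ and strictly larger $d$. Lemma 7 and the continuity of $\mathcal D$ then finish the proof.

By symmetry assume $w_1\ge w_2$, and put $\bar h=(\min(w_1,1-w_1),\,w_2)$. This vector is feasible, since $0\le\bar h_1-w_2\le w_0$. Every feasible $h$ is at most $\bar h$ coordinatewise, since $h_1\le h_2+w_0\le1-w_1$.

- If $h\ne\bar h$, move $h$ slightly toward $\bar h$. This increases $d$.
- If $h=\bar h$, then $d<r$ forces $w_1>1/2$. Decrease $w_1$ slightly and increase $w_2$ to preserve $r$. This is allowed because $w_1+w_2\le\sqrt{2r}\le1$. Both coordinates of $\bar h=(1-w_1,w_2)$ increase, and we take the new $\bar h$ as $h$.

For (c), Jensen's inequality and Theorem 2 give $E_M\psi(f^2)\ge\psi(\mathrm{LC})\ge\psi(d/(1-r))$. The pair (4) attains equality. ∎

### B.5 Detailed Proof of Corollary 4

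Let $\|g\|=1$ and $V=\mathrm{Var}_M(g)>0$. Since $g$ is bounded, $f=\tau(g-E_Mg)$ defines a pair with mixture $M$ for small $\tau>0$. This pair has $\mathrm{LC}=\tau^2V$, so Theorem 2 gives
$$
\tau V=\langle g,\mu_P-\mu_M\rangle\le\sqrt d\le\tau\sqrt{\Lambda(r)V}.
$$
Hence $V\le\Lambda(r)$.

Conversely, for any pair write $\Delta=\mu_P-\mu_Q$ and $D=\|\Delta\|^2=4d$. Then $E_M[f\Delta]=D/2$. When $D>0$, Cauchy–Schwarz gives
$$
\langle\Delta,\Sigma_M\Delta\rangle\ge\frac{D^2}{4\,\mathrm{LC}}. \tag{5}
$$
Thus $\|\Sigma_M\|_{\rm op}\ge d/\mathrm{LC}$, and sharpness follows from Theorem 2.

For the last claim we use the inequality of Bousquet (2002). Let $S$ be the supremum of $\sum_{i\le m}g(x_i)$ over a countable class of centered functions that are bounded by $b$ and have variance at most $\sigma^2$. Then, with probability at least $1-e^{-t}$,
$$
S\le ES+\sqrt{2t(m\sigma^2+2b\,ES)}+bt/3.
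$$
The right side is at most $2ES+\sqrt{2tm\sigma^2}+4bt/3$. Apply this to the functions $g-E_Mg$, with $g$ in a countable dense subset of the unit ball. Then $S=m\|\hat\mu_M-\mu_M\|$ and $ES\le\sqrt{m(1-r)}$. We may take $\sigma^2=\Lambda(r)$, and $b=\sqrt2$ because $\kappa\ge0$. Finally, $4\sqrt2/3<2$. ∎

### B.6 Detailed Proof of Theorem 5

We keep the notation $\Delta$ and $D$, and write $\Lambda=\Lambda(r)$. Set $C=\Sigma_P+\Sigma_Q$ and $\sigma^2=4\langle\Delta,C\Delta\rangle$.

**Lemma 8.** *Under (A), $EH_{12}^2\le32\Lambda^2$. If $D>0$, then*
$$
2D^2\Big(\frac1{\mathrm{LC}}-1\Big)\le\sigma^2\le2D(4\Lambda-D).
$$

*Proof.* The law of total covariance gives $C=2\Sigma_M-\frac12\Delta\otimes\Delta$. Hence $\sigma^2=8\langle\Delta,\Sigma_M\Delta\rangle-2D^2$. The two bounds on $\sigma^2$ follow from (5) and Corollary 4.

Next, $E[W_1\otimes W_1]=C+\Delta\otimes\Delta\preceq4\Sigma_M$. Therefore
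$$
EH_{12}^2=\|E[W_1\otimes W_1]\|_{\rm HS}^2\le16\|\Sigma_M\|_{\rm HS}^2.
$$
For $r\ge1/2$, we have $\|\Sigma_M\|_{\rm HS}\le\mathrm{tr}\,\Sigma_M\le\Lambda$. For $r\le1/2$, the relation $\Sigma_M\preceq E_M[\varphi\otimes\varphi]$ gives $\|\Sigma_M\|_{\rm HS}^2\le E_{M\times M}\kappa^2\le r\le2\Lambda^2$. ∎

We now prove Theorem 5.

*The swap test.* When $P=Q$, the $W_i$ are independent and symmetric, so the test has level $\alpha$.

Suppose $D>0$. The variance formula for $U$-statistics, Lemma 8 and $D=4\Lambda N^*$ give
$$
\mathrm{Var}(U)\le\frac{\sigma^2}m+\frac{2EH_{12}^2}{m(m-1)}\le D^2\Big(\frac2x+\frac4{x^2}\Big).
$$
The conditional second moment $V=E_\xi U_\xi^2$ satisfies $EV=2EH_{12}^2/(m(m-1))\le4D^2/x^2$.

If $U\ge D/2$ and $V\le\alpha D^2/4$, then $\Pr_\xi(U_\xi\ge U)\le V/U^2\le\alpha$, and the test rejects. By the Chebyshev and Markov inequalities, the type-II error is at most
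$$
\frac8x+\frac{16}{x^2}+\frac{16}{\alpha x^2}\le\frac8x+\frac{32}{\alpha x^2}.
$$

*The converse.* Let $L$ be the likelihood ratio of $P^m\times Q^m$ with respect to the null law $M^{2m}$. Its null variance is $(1+\mathrm{LC})^{2m}-1$. Any level-$\alpha$ test $T\in[0,1]$ has power
$$
E_{M^{2m}}[LT]\le\alpha+E_{M^{2m}}[(L-1)T]\le\alpha+\sqrt{\alpha\,(e^{2m\,\mathrm{LC}}-1)}.
$$
Take the infimum over pairs with profile $(r,d)$ and apply Theorem 2. ∎

### B.7 Detailed Proof of Theorem 6

Write $v=v(r)$. It is positive because $\Lambda(r)\ge\min(r,1-r)>\epsilon/4$. The claimed limit equals $v(z_\alpha+z_\beta)^2$. Let $Z$ be standard normal.

*Upper bound.* Fix $\eta>0$ and $c$ with $\sqrt c>(z_\alpha+z_\beta)\sqrt v+\eta$, and set $m=\lceil c/\delta^2\rceil$. We show that the test (1) meets both error requirements for all small $\delta$.

If it does not, one requirement fails along a sequence of pairs with $\delta\to0$. Pass to a subsequence on which $(\|\mu_M\|^2,D,\sigma)\to(r_0,D_0,\sigma_0)$. The Hoeffding decomposition is
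$$
U-D=\frac2m\sum_{i=1}^m\langle\Delta,W_i-\Delta\rangle+R,
$$
where $ER^2=O(m^{-2})$ uniformly over pairs. The summands are uniformly bounded, so $\sqrt m(U-D)\Rightarrow\sigma_0Z$, including when $\sigma_0=0$. The pooled empirical embedding has mean squared error at most $1/(2m)$, so $\hat r\to r_0$ in probability.

If $D_0\ne\epsilon$, the relevant error tends to zero. If $D_0=\epsilon$, Lemma 8 and the continuity of $\Lambda$ give $\sigma_0^2\le v(r_0)$. For null pairs, the upper limit of the type-I error is then at most
$$
\Pr\big(\sigma_0Z\ge z_\alpha\sqrt{v(r_0)}+\eta\big)<\alpha.
$$
For alternative pairs, $r_0=r$ and $\sqrt m(D-\epsilon)\ge\sqrt c$. The upper limit of the type-II error is then at most
$$
\Pr\big(\sigma_0Z\le z_\alpha\sqrt v+\eta-\sqrt c\big)<\beta.
$$
Each case is a contradiction. Hence $\limsup\delta^2m^*(\delta)\le c$, and $c$ can be taken arbitrarily close to $v(z_\alpha+z_\beta)^2$.

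*Lower bound.* Fix $0<c<v(z_\alpha+z_\beta)^2$ and set $m=\lceil c/\delta^2\rceil$. Choose $\gamma>0$ such that $s=(1+\gamma)\sqrt{c/v}<z_\alpha+z_\beta$.

By Theorem 2, for small $\delta$ there are alternatives $(P,Q)$ with profile $(r,(\epsilon+\delta)/4)$ such that $\mathrm{LC}\to N^*$ as $\delta\to0$. Lemma 8 gives $\sigma^2\to v$. With $\tau=(1+\gamma)\delta/v$, define
$$
dP'=\big(1-2\tau(\Delta-E_P\Delta)\big)dP,\qquad dQ'=\big(1+2\tau(\Delta-E_Q\Delta)\big)dQ.
$$
The functions $\Delta$ are uniformly bounded, so these are probability measures for small $\delta$. Since $\mu_{P'}-\mu_{Q'}=\Delta-2\tau C\Delta$,
$$
\mathrm{MMD}^2(P',Q')=\epsilon+\delta-\tau\sigma^2+O(\tau^2)=\epsilon-\gamma\delta+o(\delta).
$$
Thus $(P',Q')$ is eventually a null pair.

Let $L$ be the likelihood ratio of $P'^m\times Q'^m$ with respect to $P^m\times Q^m$, and take expectations under the latter law. We have $m\tau^2\sigma^2\to s^2$. A second-order expansion of the logarithm and the central limit theorem give $\log L\Rightarrow sZ-s^2/2$.

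For every level-$\alpha$ test $T$ and every $\lambda>0$,
$$
ET\le\lambda E[LT]+E(1-\lambda L)_+\le\lambda\alpha+E(1-\lambda L)_+ .
$$
Take $\lambda=e^{sz_\alpha-s^2/2}$. The function $(1-\lambda L)_+$ is bounded and continuous in $\log L$, and a Gaussian integral shows that its expectation tends to $\Pr(Z\le s-z_\alpha)-\lambda\alpha$. Uniformly over level-$\alpha$ tests, the power is therefore at most $\Pr(Z\le s-z_\alpha)+o(1)$, which is eventually below $1-\beta$.

A test may discard observations, so no smaller sample size suffices either. Hence $\liminf\delta^2m^*(\delta)\ge c$, which completes the proof. ∎

## C Limitation Statement

Our results concern the worst case at a given profile, and a particular pair can be much easier to distinguish than $N^*$ indicates. Like NAMMD, the profile records the sum of the two squared norms. We do not solve the problem in which each is prescribed separately. Theorem 6 is asymptotic in $\delta$, while the other results are not.

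Nonnegativity of the kernel is essential. For $\kappa(x,x')=\cos(x-x')$, the pair (4) exists for every $r\in(0,1)$, so the sharp denominator is $1-r$ throughout and the two lower phases disappear.
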